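# Age of Information in Bufferless Systems: Periodic Arrivals Are Optimal without Feedback under Preemption and Unimodal Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the age of information at a bufferless server with i.i.d. service times over all arrival processes that use no feedback and obey a rate constraint. For the preemption in service discipline, we prove that periodic arrivals minimize the average age for every unimodal service time distribution. The competing processes may be correlated, nonstationary or bursty. We obtain the minimum age explicitly, and the optimal interarrival distribution for each prescribed mean.

Suppose further that the service distribution stays unimodal under exponential damping, as it does for log-concave and for nonincreasing densities. If the optimal source uses the full permitted rate, then it also minimizes every age penalty with a completely monotone derivative. Without unimodality, periodic arrivals lose at most a factor of 2 in average age under a rate constraint, and this factor is sharp.

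For the blocking discipline, we prove that periodic arrivals minimize the average age among all feedback-free processes when service is exponential. They do so among renewal processes when service is a mixture of exponentials with a finite second moment.

## I. Introduction

A sensor that receives no acknowledgments must choose its transmission times in advance. The usual choice is a clock. Whether a clock keeps the receiver as fresh as possible is a basic question about the age of information (AoI). For a preemptive server the answer is not evident, because each transmission destroys the work done on the previous one. Mixing quick attempts with patient ones might beat every single period.

Early work compared particular queues. Reference [1] treats first come first served systems, [2] treats M/M/1/1 systems, and [3] treats M/G/1/1 systems. Reference [4] gives a general formula for the age distribution. Soysal and Ulukus [5] derive the average age of G/G/1/1 systems with blocking and with preemption, and ask which interarrival distribution minimizes it. For preemption and exponential service, [5] and [6] show that deterministic interarrival times are best among renewal processes. Reference [7] has a related result for a slotted erasure channel. These optimality results rely on memoryless service.

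For gamma service with shape 2, the numerical results in [5] show that deterministic interarrivals are best only above a threshold on their mean. For shape 1/2, no threshold appears. The same paper observes numerically that deterministic interarrivals are best for G/M/1/1 with blocking.

Another line of work gives the source feedback. It studies optimal waiting [8], and optimal preemption for peak age [9] and average age [10]. The closest work without feedback is that of Wegener and Jorswieck [11], where the source chooses from finitely many blocklengths. They show that a constant choice can be suboptimal, and give sufficient conditions for its optimality.

In this paper, our goal is to find the best arrival process among all those that use no feedback, renewal or not.

Our first discipline is preemption in service. Our main result (Theorem 1) is that, for every unimodal service time $S$, the minimum average age at rate at most $\lambda$ is

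$$\inf_{y\ge 1/\lambda}\left\{\frac y2+\frac{E[\min(S,y)]}{\Pr(S\le y)}\right\},$$

which is the age of the best periodic source. This covers gamma, Weibull, lognormal, Pareto, uniform and deterministic service, with any shift and any loss probability. It also explains the threshold seen in [5] (Corollary 1). Theorem 2 extends optimality to a whole class of age penalties at once, under a stronger unimodality condition and for periods above the threshold. Theorem 3 shows that unimodality cannot be dropped, and finds the worst loss without it.

Our second discipline is blocking. Theorem 4 proves the G/M/1/1 observation of [5], against all feedback-free processes. Theorem 5 treats mixtures of exponentials, against renewal processes.

The proof of the main result tracks the expected age through a scalar recursion and modifies one action at a time. Both devices also appear in [11]. The new ingredients are an explicit potential function and an exchange inequality that removes short interarrival times. The potential is motivated by the non-crossing arguments of Aubry–Mather theory [12], although no result of that theory is used.

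## II. System Model

Updates are generated and reach the server at times $0=t_0\le t_1\le\cdots$, where $t_i\to\infty$ almost surely. The interarrival times, or *gaps*, are $Y_i=t_{i+1}-t_i$. The service times $S_i$ are i.i.d. with cdf $F$, and $\bar F=1-F$. A completion that coincides with the next arrival is processed first. The age $\Delta(t)$ is the time since the generation of the freshest delivered update. The server is initially empty and $\Delta(0)$ is a finite constant.

An arrival process is *feedback-free* if $(t_i)$ is independent of $(S_i)$. It has *rate at most* $\lambda$ if $\limsup_{H\to\infty}E[N(H)]/H\le\lambda$, where $N(H)$ counts the arrivals in $[0,H]$. The value $\lambda=\infty$ means no constraint. For a penalty function $\Psi$, the average penalty is

$$\liminf_{H\to\infty}\frac1H E\int_0^H\Psi(\Delta(t))\,dt. \tag{1}$$

The choice $\Psi(u)=u$ gives the average age. The limit exists for periodic sources, so our results also hold with $\limsup$ in (1).

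**Definition 1.** A bounded, nondecreasing, right-continuous function that vanishes on $(-\infty,0)$ is *unimodal* if, for some $\nu\ge0$, it is convex on $(-\infty,\nu)$ and concave on $[\nu,\infty)$. A jump at $\nu$ is allowed.

### A. Preemption in Service Discipline

Each arrival replaces the update in service, so update $i$ is delivered if and only if $S_i\le Y_i$. We allow $S=\infty$, which models a loss, and assume only that $\Pr(S<\infty)>0$. The preemptive-resume last come first served queue has the same age process, since resumed updates are stale.

For $\alpha\ge0$, we use the penalty

$$\varphi(u)=\varphi_\alpha(u)=\int_0^u e^{-\alpha v}\,dv,\qquad \Phi(y)=\int_0^y\varphi(u)\,du .$$

For $\alpha=0$ this is the age itself, and we read $1/\alpha$ as $\infty$. For $\alpha>0$ it is proportional to the mean squared error in tracking an Ornstein–Uhlenbeck process. Define

$$Q(y)=e^{-\alpha y}\bar F(y),\quad P=1-Q,\quad M(y)=\int_0^yQ(u)\,du,\quad B(y)=B_\alpha(y)=E[e^{-\alpha S};S\le y].$$

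Integration by parts gives $P=B+\alpha M$. For $\alpha=0$, we have $P=B=F$, and $M(y)$ equals $m(y):=E[\min(S,y)]$.

Fix the arrival times, and let $x$ be the expected penalty when an update enters service. We have $\varphi(d+u)=\varphi(u)+e^{-\alpha u}\varphi(d)$. Hence, until the next arrival, the expected penalty $u$ time units later is

$$z_x(u)=\varphi(u)+Q(u)x. \tag{2}$$

For gaps $y_0,\dots,y_{n-1}$, the states and the expected total penalty are therefore

$$x_{i+1}=z_{x_i}(y_i),\qquad J=\sum_{i<n}\big(\Phi(y_i)+x_iM(y_i)\big). \tag{3}$$

With period $y$, the state converges to $r(y)=\varphi(y)/P(y)$. The average penalty is then

$$D_\alpha(y)=\frac{C(y)}{y},\qquad C=\Phi+rM. \tag{4}$$

In particular, $D_0(y)=y/2+m(y)/F(y)$, in agreement with [5], [6]. We set $r=D_0=\infty$ where $P=0$, and $D_\alpha(0)=D_\alpha(0+)$.

### B. Blocking Discipline

An arrival is accepted if the server is idle and is discarded otherwise. For i.i.d. gaps, let $A_k$ be the sum of $k$ gaps. By [5, Theorem 1], the average age is

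$$\Delta^b=\frac{E[Y^2]}{2E[Y]}+\frac{\sum_{k\ge1}E[A_k\bar F(A_k)]}{1+\sum_{k\ge1}E[\bar F(A_k)]}+E[S]. \tag{5}$$

We use (5) only when $F$ is continuous and the second moments are finite.

## III. G/G/1/1 with Preemption in Service

Let $\Delta^*_\alpha(\lambda)$ be the infimum of the average penalty $\varphi_\alpha$ over all feedback-free arrival processes of rate at most $\lambda$. The following lemma reduces lower bounds on this quantity to deterministic inequalities.

**Lemma 1.** *Suppose that there are an initial state $x_0\in[0,1/\alpha)$, a constant $g$, and constants $\kappa,c\ge0$ such that every finite sequence of gaps satisfies*

$$J+c(1+x_n)\ge g\sum_{i<n}y_i-\kappa n. \tag{6}$$

*Then $\Delta^*_\alpha(\lambda)\ge g-\kappa\lambda$, with the convention $0\cdot\infty=0$.*

The proof of Lemma 1 is in Section VI-A.

### A. Minimum Age for Unimodal Service Times

**Theorem 1.** *Consider the preemption in service discipline. Fix $\alpha\ge0$ and assume that $B_\alpha$ is unimodal. For the average age ($\alpha=0$), this means that $F$ is unimodal. Then $D_\alpha$ is nonincreasing up to its smallest minimizer $\tau_\alpha\in[0,\infty)$ and nondecreasing afterwards. Moreover, for every $\lambda\in(0,\infty]$,*

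$$\Delta^*_\alpha(\lambda)=D_\alpha\big(\max\{1/\lambda,\tau_\alpha\}\big). \tag{7}$$

*Thus, periodic arrivals with period $\max\{1/\lambda,\tau_\alpha\}$ are optimal among all feedback-free processes of rate at most $\lambda$. If this period is zero, the optimum is approached as the period tends to zero.*

The proof of Theorem 1 is in Section VI-B. Where $F$ is positive and has a density $f$,

$$D_0'=\frac{F-F^2/2-mf}{F^2}, \tag{8}$$

so $\tau_0$ is found from a single sign change. The next corollary solves the optimization problem of [5] for unimodal service.

**Corollary 1.** *Consider a G/G/1/1 system with preemption in service and unimodal $F$. Over all interarrival distributions with mean $\theta>0$, the minimum average age is $D_0(\max\{\theta,\tau_0\})$. Deterministic interarrivals are optimal if and only if $\theta\ge\tau_0$. If $\theta<\tau_0$, it is optimal to take $Y=\tau_0$ with probability $\theta/\tau_0$, and $Y=0$ otherwise.*

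**Proof:** A renewal process with mean gap $\theta$ has rate $1/\theta$, so (7) is a lower bound. For $\theta\ge\tau_0$ it is attained by period $\theta$.

Let $\theta<\tau_0$. Then $D_0(\theta)>D_0(\tau_0)$. Also $F(0)=0$, since otherwise $D_0(0+)=0$ and $\tau_0=0$. Gaps of length zero therefore have no effect in (3), and the stated distribution has age $D_0(\tau_0)$. ∎

For the gamma service in [5] with shape 2 and rate 2, (8) gives $\tau_0\approx0.94$ and a minimum age of about $1.726$. For a nonincreasing density, we have $m(y)f(y)\le\int_0^yf\bar F\le F(y)-F(y)^2/2$, so $\tau_0=0$. This explains the absence of a threshold for shape 1/2.

### B. General Age Penalties

Consider finite penalties of the form

$$\Psi(u)=\int_{[0,\infty)}\varphi_\alpha(u)\,\xi(d\alpha), \tag{9}$$

where $\xi$ is a nonnegative measure. By Bernstein's theorem, these are the continuous functions with $\Psi(0)=0$ and a completely monotone derivative. Examples are $u^\beta$ for $0<\beta\le1$, $\log(1+u)$ and $1-e^{-\alpha u}$.

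**Theorem 2.** *Consider the preemption in service discipline, and assume that $B_\alpha$ is unimodal for every $\alpha\ge0$. Let $\lambda<\infty$ satisfy $1/\lambda\ge\tau_0$. Then the source with period $1/\lambda$ minimizes every average penalty of the form (9), among all feedback-free processes of rate at most $\lambda$.*

The proof of Theorem 2 is in Section VI-C. The statement is analogous to universal optimality in the sense of Cohn and Kumar [13]. The range of $\lambda$ cannot be enlarged, since for $1/\lambda<\tau_0$ this source does not even minimize the average age.

The hypothesis holds for log-concave densities and for shifts of concave cdfs. It also holds for continuous unimodal densities that are log-concave up to the mode. It therefore covers every family listed in Section I.

With a decreasing failure rate, we can optimize the discipline as well. The next argument is of the type used in [14] for exponential service.

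**Corollary 2.** *Assume that $\bar F$ is log-convex on $[0,\infty)$ and $\lambda<\infty$. Let the server choose between blocking and preempting at each arrival, by any rule based on the past. Then period $1/\lambda$ with preemption at every arrival minimizes every average penalty (9), over all such rules and all feedback-free sources of rate at most $\lambda$.*

**Proof:** Log-convexity gives $\bar F(a+u)\ge\bar F(a)\bar F(u)$. Given the past, the update held after an arrival therefore survives $u$ more time units with probability at least $\bar F(u)$. Delivering it leaves an age of at least $u$. Hence (2) is a lower bound under every rule, and by induction so is (3). Since $F$ is concave, $\tau_0=0$ and Theorem 2 applies. ∎

### C. Minimum Age for General Service Times

**Theorem 3.** *Consider the preemption in service discipline with an arbitrary $F$ and $0<\lambda<\infty$. Then*

$$\inf_{y\ge1/\lambda}D_0(y)\le2\,\Delta_0^*(\lambda).$$

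*The constant 2 cannot be reduced, even for service times that take three values.*

The proof of Theorem 3 is in Section VI-D.

## IV. G/G/1/1 with Blocking

### A. Minimum Age for Exponential Service Times

**Theorem 4.** *Consider the blocking discipline with exponential service of rate $\mu$. Every feedback-free process of rate at most $\lambda\in(0,\infty)$ has average age at least*

$$\frac1{2\lambda}\coth\frac{\mu}{2\lambda}+\frac1\mu,$$

*and the source with period $1/\lambda$ attains this value.*

The proof of Theorem 4 is in Section VI-E.

### B. Minimum Age for Mixtures of Exponential Service Times

**Theorem 5.** *Consider a G/G/1/1 system with blocking, where $\bar F(s)=\int e^{-\mu s}\pi(d\mu)$ for a probability measure $\pi$ on $(0,\infty)$, and $E[S^2]<\infty$. Let the gaps be i.i.d. with $0<E[Y^2]<\infty$. Then the periodic source with period $\theta=E[Y^2]/E[Y]$ has no larger rate and no larger average age.*

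The proof of Theorem 5 is in Section VI-F. The class includes hyperexponential service, and gamma and Weibull service with shape at most 1.

Unimodality alone is not enough under blocking. Let $S$ be uniform on $[0,1]$ and $\lambda=3/2$. By (5), period $y$ gives age $\frac12+\frac{y(4-3y)}{2(2-y)}$ for $\frac12\le y\le1$, and $\frac{1+y}2$ for $y\ge1$. Every admissible period $y\ge2/3$ thus gives age at least 1. Choosing period $1/2$ or period $1$ by one fair coin toss gives rate $3/2$ and age $23/24$.

## V. Conclusions

For a preemptive server with unimodal service times, no feedback-free source has a lower average age than a suitably tuned clock. The design problem reduces to minimizing one explicit function of the period. For arbitrary service times under a rate constraint, a clock loses at most a sharp factor of 2. Our results for blocking are narrower, and we do not know whether periodic sources remain optimal against non-renewal arrivals in the setting of Theorem 5.

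## VI. Appendix

### A. Proof of Lemma 1

Condition on the arrivals and cut the last gap at time $H$. The resulting $n\le N(H)$ gaps sum to $H$. Taking expectations in (6) gives

$$E[J]+c(1+E[x_n])\ge gH-\kappa E[N(H)].$$

It remains to show that $x_n$ and the choice of initial state are negligible.

For $\alpha>0$, we have $x_n\le1/\alpha$, and changing $x_0$ changes $J$ by at most $1/\alpha^2$.

For $\alpha=0$, the inequality $m(y)\ge y\bar F(y)$ gives $x_{i+1}^2-x_i^2\le y_i^2+2x_im(y_i)$. Hence $E[x_n]\le(x_0^2+2E[J])^{1/2}$. Next, let $U$ be the minimum of $H$ and the first delivery time. Changing the initial age by $\delta$ changes the area under the age curve by $\delta U$, and this area is at least $U^2/2$. Both corrections are therefore $O(\sqrt H)$ along any sequence of horizons on which the expected area is $O(H)$. If there is no such sequence, the average age is infinite. ∎

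### B. Proof of Theorem 1

We drop the subscript $\alpha$, and all derivatives are right derivatives. Let $\nu$ be a mode of $B$, and let $b=B'$.

We first determine the shape of $r$. Put $\omega(y)=\int_0^ye^{\alpha u}du$. Then

$$1/r=\alpha+F/\omega,$$

and $dF=b\,d\omega$ away from $\nu$. On $(0,\nu)$, the function $b$ is nondecreasing, so $F\le\omega b$. On $(\nu,\infty)$, we have $d(F-\omega b)=-\omega\,db\ge0$. Define

$$\gamma=\inf\{y>\nu:F(y)>\omega(y)b(y)\}.$$

This number is finite. Otherwise $F/\omega$ would be nondecreasing, although it tends to zero and is not identically zero.

It follows that $r$ is nonincreasing on $(0,\gamma]$. On $(\gamma,\infty)$, it increases continuously and strictly from $r_0:=r(\gamma+)$ to $1/\alpha$. Let $\rho:(r_0,1/\alpha)\to(\gamma,\infty)$ be its inverse. Since $r\ge r_0$ everywhere,

$$e(u):=\varphi(u)-r_0P(u)\ge0,\qquad z_x(u)\ge r_0\quad\text{for all }u\ge0,\ x\ge r_0. \tag{10}$$

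Set $T=M/P$ and $s=1-(\alpha+b)r=r(F-\omega b)/\omega$. The function $s$ is positive and bounded away from zero on compact subsets of $(\gamma,\infty)$. Using $P'=b+\alpha Q$, we obtain

$$z_x'=1-\alpha z_x-xb,\qquad r'=\frac sP,\qquad T'=\frac{Q-T(b+\alpha Q)}{P},\qquad C'=r+sT. \tag{11}$$

The first lemma compares periodic sources with one another.

**Lemma 2.** *The function $D$ is first nonincreasing and then nondecreasing, and it has a minimizer in $[0,\infty)$. For each $\lambda$, there are $g<1/\alpha$ and $\kappa\ge0$ such that*

$$C(y)\ge gy-\kappa\quad(y>0),\qquad g-\kappa\lambda=\inf_{y\ge1/\lambda}D(y). \tag{12}$$

**Proof:** Let $y\le\gamma$ with $r(y)<\infty$. For $u\le y$ we have $\varphi(u)\ge r(y)P(u)$, so $z_{r(y)}(u)\ge r(y)$. Integration gives $C(y)\ge yr(y)$. On this range we also have $dC=r\,dy+M\,dr\le r\,dy$. Hence $D=C/y$ is nonincreasing on $(0,\gamma]$.

On $(\gamma,\infty)$, let $K=yC'-C=y^2D'$. From (11), $1-\alpha T=B/P$ and $y-\varphi=\alpha\Phi$, we get

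$$PK=(yr-\Phi)B-yrMb. \tag{13}$$

Concavity of $\varphi$ gives $\Phi\ge y\varphi/2=yrP/2$. Therefore

$$PK\le yr\psi,\qquad\text{where }\psi=(1-P/2)B-Mb.$$

Next, $ds=-(\alpha+b)\,dr-r\,db$. By (11), in the sense of measures,

$$dC'=\frac sP\big[(1+Q)(1-\alpha T)-2Tb\big]dy-rT\,db=\frac{2s\psi}{P^2}\,dy-rT\,db .$$

Since $db\le0$, we conclude that

$$dK=y\,dC'\ge\frac{2sK}{rP}\,dy=2K\,\frac{dr}{r}.$$

Thus $K/r^2$ is nondecreasing, and $C$ is convex where $K\ge0$.

We have $D<1/\alpha$ on $(\gamma,\infty)$, while $D(y)\ge\Phi(y)/y\to1/\alpha$. So $K$ is positive somewhere. Let $\sigma=\inf\{y>\gamma:K(y)\ge0\}$. Then $D$ is nonincreasing on $(0,\sigma]$ and nondecreasing on $[\sigma,\infty)$, and $C$ is convex on $(\sigma,\infty)$.

If $1/\lambda\le\sigma$, take $g=D(\sigma)$ and $\kappa=0$.

If $\theta=1/\lambda>\sigma$, take $g=C'(\theta)$ and $\kappa=K(\theta)\ge0$. Then $g-\kappa\lambda=D(\theta)$. Convexity gives the inequality in (12) for $y\ge\sigma$. For $y<\sigma$,

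$$D(y)\ge D(\sigma)\ge g-\kappa/\sigma\ge g-\kappa/y.$$

Finally, $s\le1-\alpha r$ gives $1-\alpha g\ge(1-\alpha r(\theta))(1-\alpha T(\theta))>0$. ∎

Fix these $g$ and $\kappa$. On $(r_0,1/\alpha)$, define the potential

$$h(v)=-\int_v^{1/\alpha}\frac{(g-w)^+}{s(\rho(w))}\,dw .$$

It is finite, nonpositive, nondecreasing and locally Lipschitz, and it vanishes for $v\ge g$. The next lemma shows that, with this potential, no gap longer than $\gamma$ does better than the bound (12) for periodic sources.

**Lemma 3.** *For $x\in(r_0,1/\alpha)$ and $y>\gamma$,*

$$\Lambda_x(y):=\int_0^y(z_x(u)-g)\,du+\kappa+h(z_x(y))-h(x)\ge0 .$$

**Proof:** Write $z=z_x(y)=P(y)r(y)+Q(y)x$. This point lies between $x$ and $r(y)$, so it is in the domain of $h$.

If $g\le r_0$, then $h\equiv0$ and the claim follows from (10). If $x>g>r_0$, then $\Lambda_x\ge\Lambda_g$ by monotonicity. We may therefore assume that $r_0<x\le g$.

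At $y=\rho(x)$ we have $z=x$. By (12),

$$\Lambda_x(\rho(x))=C(\rho(x))-g\rho(x)+\kappa\ge0.$$

We show that this is the minimum of $\Lambda_x$. The function $\Lambda_x$ is locally Lipschitz on $(\gamma,\infty)$. By (11), almost everywhere,

$$\Lambda_x'(y)=z-g+(g-z)^+\,\frac{1-\alpha z-x\,b(y)}{1-\alpha z-z\,b(\rho(z))}. \tag{14}$$

The denominator equals $s(\rho(z))>0$, and $b$ is nonnegative and nonincreasing on $(\gamma,\infty)$.

If $y>\rho(x)$, then $x\le z\le r(y)$, so $\rho(z)\le y$. Hence $xb(y)\le zb(\rho(z))$. The fraction in (14) is at least 1, and $\Lambda_x'(y)\ge0$.

If $\gamma<y<\rho(x)$, then $r(y)\le z\le x\le g$, so $\rho(z)\ge y$. Hence $xb(y)\ge zb(\rho(z))$. The fraction is at most 1, and $\Lambda_x'(y)\le0$. ∎

Fix $x_0\in(r_0,1/\alpha)$. Summing Lemma 3 along (3), and using $h\le0$, gives

$$J-g\sum_{i<n}y_i+\kappa n\ge h(x_0) \tag{15}$$

whenever all gaps exceed $\gamma$. By right-continuity of $F$, (15) also holds when all gaps are at least $\gamma$. If $\gamma=0$, this proves (6).

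It remains to treat shorter gaps when $\gamma>0$. In this case $r_0=r(\gamma)\in(0,1/\alpha)$ and $F(0)=0$. Define $\zeta$ by $\varphi(\zeta)=r_0$, and put $p_*=\Phi(\zeta)/\zeta$. Since $\varphi(\gamma)=r_0P(\gamma)\le r_0$, we have $\gamma\le\zeta$, and so

$$\Phi(\gamma)/\gamma\le p_*\le r_0. \tag{16}$$

**Lemma 4.** *Let $W=J-g\sum_{i<n}y_i+\kappa n+p_*x_n$. Any gap shorter than $\gamma$ can be either deleted or lengthened to $\gamma$ without increasing $W$.*

**Proof:** For $p\ge0$ with $\alpha p\le1$, let $\Gamma_p=\Phi+p\varphi$. This function is convex, because $\Gamma_p''=(1-\alpha p)e^{-\alpha y}$. Also $\Gamma_p(0)=0$ and $\Gamma_p'(0)=p$.

We first show that

$$M(y)\ge p_*P(y)\qquad(y\ge0). \tag{17}$$

The inequality $\Gamma_{p_*}(\zeta)\le r_0\zeta$ is equivalent to $\Phi(\zeta)(\zeta+\varphi(\zeta))\le\zeta^2\varphi(\zeta)$. For $\alpha=0$ this is an equality. For $\alpha>0$ it reduces to $\zeta^2e^{-\alpha\zeta}\le\varphi(\zeta)^2$, which follows from $\sinh t\ge t$. By convexity, $\Gamma_{p_*}(u)\le r_0u$ on $[0,\zeta]$.

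Given $y$, choose $u$ with $\varphi(u)=r_0P(y)$. By (10), $u\le\min(y,\zeta)$, and

$$M(y)\ge M(u)\ge u-\Phi(u)/r_0\ge p_*\varphi(u)/r_0=p_*P(y).$$

This proves (17).

The part of $W$ incurred from step $i$ onwards is affine in $x_i$. Its slope satisfies $p_n=p_*$ and $p_i=M(y_i)+Q(y_i)p_{i+1}$. By (17), the bound $\alpha M+Q\le1$, and backward induction, we have $p_i\ge p_*$ and $\alpha p_i\le1$.

Now consider gap $i$. Write $x=x_i\ge r_0$ and $p=p_{i+1}$, neither of which depends on this gap. Relative to deleting the gap, giving it length $y$ changes $W$ by

$$I(y)=\kappa-gy+\int_0^yz_x(u)\,du+p\,(z_x(y)-x).$$

By the definition of $e$ in (10), $z_x=x-(x/r_0-1)\varphi+(x/r_0)e$. Hence

$$I(y)=\Big[\kappa+(x-g)y-\Big(\frac x{r_0}-1\Big)\Gamma_p(y)\Big]+\frac x{r_0}\Big[\int_0^ye(u)\,du+p\,e(y)\Big]. \tag{18}$$

Let $0<y<\gamma$ and $\vartheta=y/\gamma$. The first bracket is concave and is nonnegative at zero. Its value at $y$ is therefore at least $\vartheta$ times its value at $\gamma$.

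For the second bracket, note that $e(\gamma)=0$ and that $e/\varphi=1-r_0/r$ is nonincreasing on $(0,\gamma]$. Its value at $y$, minus $\vartheta$ times its value at $\gamma$, is

$$
\begin{aligned}
(1-\vartheta)\int_0^ye-\vartheta\int_y^\gamma e+p\,e(y)
&\ge\frac{e(y)}{\varphi(y)}\big[\Gamma_p(y)-\vartheta\,\Phi(\gamma)\big]\\
&\ge\frac{y\,e(y)}{\varphi(y)}\Big[p-\frac{\Phi(\gamma)}{\gamma}\Big]\ge0,
\end{aligned}
$$

where the last step uses (16).

Thus $I(y)\ge\vartheta I(\gamma)\ge\min\{0,I(\gamma)\}$. Also $I(0)=\kappa\ge0$. One of the two modifications therefore does not increase $W$. ∎

After at most $n$ applications of Lemma 4, all remaining gaps are at least $\gamma$. By (15), the original sequence satisfies $W\ge h(x_0)$, which proves (6).

Lemma 1 and (12) now give $\Delta^*(\lambda)\ge\inf_{y\ge1/\lambda}D(y)$. Periodic sources give the reverse inequality. Since $D$ is right-continuous, it has a smallest minimizer, and (7) follows from Lemma 2. ∎

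### C. Proof of Theorem 2

Let $\theta=1/\lambda$. We first show that $D_\alpha$ is nondecreasing on $[\theta,\infty)$ for each $\alpha>0$.

The function $D_0$ is finite and nondecreasing on $[\theta,\infty)$. Hence $F(\theta)>0$, and $F$ has no jump on $(\theta,\infty)$. Being unimodal, $F$ is absolutely continuous there. By (8), $mf/F\le1-F/2$.

Fix $y>\theta$, and put $t=\alpha y$ and $w=e^{-t}$. Jensen's inequality gives $M=E[\varphi(\min(S,y))]\le\varphi(m)$. Since $E[S\mid S\le y]\le m$, it also gives $B\ge Fe^{-\alpha m}$. As $b=wf$ and $m\le y$,

$$\frac{Mb}{B}\le\frac{mf}{F}\,w\,\frac{e^{\alpha m}-1}{\alpha m}\le\Big(1-\frac F2\Big)\frac{1-w}{t}.$$

Identity (13) holds wherever $F$ is positive and differentiable. By that identity, $D_\alpha'(y)\ge0$ follows if the last expression is at most

$$1-\frac{\Phi}{yr}=1-\Big(\frac1{1-w}-\frac1t\Big)(1-w+wF).$$

Both sides are affine in $F\in[0,1]$. They agree at $F=0$. At $F=1$, the inequality is $1-w^2\ge2tw$, that is, $\sinh t\ge t$.

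Thus $D_\alpha$ is nondecreasing on $[\theta,\infty)$, and Theorem 1 gives $\Delta_\alpha^*(\lambda)=D_\alpha(\theta)$ for all $\alpha\ge0$. By Tonelli's theorem and Fatou's lemma, every admissible source has average penalty at least $\int D_\alpha(\theta)\,\xi(d\alpha)$.

For the periodic source, the time averages of $E[\varphi_\alpha(\Delta)]$ are bounded by a constant multiple of $\min(1,1/\alpha)$. This function is $\xi$-integrable because $\Psi(1)<\infty$. Dominated convergence gives equality. ∎

### D. Proof of Theorem 3

Here $\alpha=0$. Let $\ell=1/\lambda$, and scale time so that $\inf_{y\ge\ell}D_0(y)=1$. Fix a gap $y\ge0$. Write $F=F(y)$, $L=\max(y,\ell)$ and $a=E[S;S\le y]=m(y)-y\bar F(y)$. We claim that

$$F-a\le L(1-F/2). \tag{19}$$

For $L\ge2$ this follows from $F\le2-F$. For $L<2$, the inequality $D_0(L)\ge1$ gives

$$F\,(1-L/2)\le F(L)(1-L/2)\le m(L)\le a+L(1-F),$$

which rearranges to (19).

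With $x'=y+(1-F)x$, direct expansion gives

$$\frac{y^2}2+xm(y)-y=\frac{x'^2-x^2}{2}-(x'-x)+\Big[\frac{F(2-F)}2x^2-(F-a)x\Big].$$

The bracket vanishes if $F=0$. Otherwise, by $F-a\le F$ and (19), it is at least

$$-\frac{((F-a)^+)^2}{2F(2-F)}\ge-\frac L4\ge-\frac{y+\ell}4 .$$

Summing from $x_0=0$ proves (6) with $g=3/4$ and $\kappa=\ell/4$. Lemma 1 gives $\Delta_0^*(\lambda)\ge1/2$.

For sharpness, let $\lambda=1$ and let $j\ge2$ be an integer. Let $S$ equal $0$, $j$ and $2j^2$ with probabilities $j^{-2}$, $j^{-1}-j^{-2}$ and $1-j^{-1}$, respectively. Since $D_0(y)\ge\max\{y/2,\ y\bar F(y)/F(y)\}$, every period $y\ge1$ has age at least $j(j-1)$.

Now repeat a cycle made of one gap of length $j$ and $j-1$ gaps of length zero. This source has rate 1. The state at the start of the long gap converges to some $x\le j/(1-\beta)$, where

$$\beta=(1-j^{-1})(1-j^{-2})^{j-1}=1-2/j+O(j^{-2}).$$

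The average age is at most $j/2+x\le(1+o(1))j^2/2$. Letting $j\to\infty$ completes the proof. ∎

### E. Proof of Theorem 4

Generate completions by a Poisson process of rate $\mu$, independent of the arrivals. Let $V(t)$ be the time since the last accepted arrival. Immediately after each Poisson point, the age equals $V(t)$, whether or not the server was busy. Hence

$$E\int_0^H\Delta\,dt=E\int_0^HV\,dt+\frac{H+\Delta(0)-E[\Delta(H)]}{\mu}.$$

Since $\Delta(H)^2\le\Delta(0)^2+2\int_0^H\Delta\,dt$, the term $E[\Delta(H)]$ is negligible, as in Lemma 1.

Condition on the arrivals, cut the last gap at $H$, and put $q_i=e^{-\mu y_i}$. The server is busy just after each arrival. So arrival $i+1$ is accepted exactly when gap $i$ contains a Poisson point. The mean of $V$ therefore rises from $w_i$ to $v_i=w_i+y_i$ during gap $i$, where $w_0=0$ and $w_{i+1}=q_iv_i$. Telescoping gives

$$H=\sum_{i<n}(1-q_i)v_i+w_n,\qquad 2E\int_0^HV\,dt=\sum_{i<n}(1-q_i^2)v_i^2+w_n^2 .$$

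By the Cauchy–Schwarz inequality,

$$E\int_0^HV\,dt\ge\frac{H^2}{2\big(1+\sum_{i<n}\tanh(\mu y_i/2)\big)}.$$

Let $c_0+c_1y$ be the tangent to the concave function $\tanh(\mu y/2)$ at $y=1/\lambda$. Then $c_0\ge0$, and the sum is at most $c_0N(H)+c_1H$. We average over the arrivals by Jensen's inequality and use $c_0\lambda+c_1=\lambda\tanh(\mu/(2\lambda))$. This gives the lower bound. Substituting $Y=1/\lambda$ in (5) gives equality. ∎

### F. Proof of Theorem 5

We have $\theta\ge E[Y]$, so the periodic source has no larger rate. The first and third terms of (5) are the same for both sources.

Multiply the numerator and denominator of the middle term by $E[Y]$ and sum the geometric series. This term becomes $\int U\,d\pi\big/\int R\,d\pi$, where

$$R(\mu)=\frac{E[Y]}{1-E[e^{-\mu Y}]},\qquad U(\mu)=R(\mu)^2\,\frac{E[Ye^{-\mu Y}]}{E[Y]}.$$

Let $Y^*$ have the size-biased distribution of $Y$, so that $E[Y^*]=\theta$. Put $G(u)=E[e^{-u\mu Y^*}]$. Then

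$$\frac1R=\mu\int_0^1G(u)\,du,\qquad U=G(1)R^2 .$$

Jensen's inequality gives $G(u)\ge e^{-u\mu\theta}$. Hence $R$ is at most its value for the periodic source.

Write $G(1)=e^{-c}$, where $0<c\le\mu\theta$. Jensen's inequality also gives $G(u)\le e^{-cu}$ on $[0,1]$. Therefore

$$U\ge\frac1{\mu^2}\Big(\frac{c/2}{\sinh(c/2)}\Big)^2\ge\frac1{\mu^2}\Big(\frac{\mu\theta/2}{\sinh(\mu\theta/2)}\Big)^2,$$

and the right side is the value of $U$ for the periodic source. The periodic source thus has no larger numerator and no smaller denominator. ∎
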